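# Mismatch-Free Linear Convergence in Average-Reward MDPs via Restarted Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

For discounted Markov decision processes (MDPs), natural policy gradient (NPG) converges linearly at a rate determined by the horizon alone. We prove an average-reward counterpart in which the mixing time $\tau$ replaces the horizon. Our bounds involve neither the number of states nor a distribution mismatch coefficient, and they allow transient states. We first propose NPG-BR, which runs NPG in blocks and partially restarts the policy toward uniform after each block. It finds an $\varepsilon$-optimal policy in $O(\tau^{3/2}\sqrt{\log|\mathcal A|}\,\log(1/\varepsilon))$ iterations and tolerates critic errors of order $\varepsilon/\sqrt{\log|\mathcal A|}$. The analysis adapts a blockwise mirror-ascent argument that Bai et al. (2026) developed for agnostic federated learning. We then show that an entropy-regularized critic reduces the iteration count to $O(\tau\log|\mathcal A|\,\log(\tau\log|\mathcal A|/\varepsilon))$. A lower bound of $\Omega(\tau\log(1/\varepsilon))$, valid for arbitrary step sizes, restarts and temperatures, shows that this is optimal up to a factor $\log|\mathcal A|$ for small $\varepsilon$.

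## 1 Introduction

Average-reward MDPs model systems that operate indefinitely, such as queues, inventories and communication networks (Puterman, 1994). Given states $\mathcal S$, actions $\mathcal A$ and rewards $r$, the task is

$$
\max_{\pi}\ \Big\{J(\pi)=\sum_{s,a}d_\pi(s)\,\pi(a|s)\,r(s,a)\Big\},\tag{1}
$$

where $d_\pi$ is the stationary distribution of the policy $\pi$. A basic method for (1) is NPG (Kakade, 2001). Each iteration asks a critic for the advantage function of the current policy and takes one KL mirror-ascent step at every state. Policy evaluation is the expensive part, so we measure complexity by the number of iterations.

With a discount factor $\gamma$, policy mirror descent (PMD), which includes NPG, needs $\tilde O((1-\gamma)^{-1}\log(1/\varepsilon))$ iterations on every MDP (Johnson et al., 2023). The average-reward guarantees in Table 1 each miss one part of this statement.

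1. Guarantees that depend only on the mixing time are polynomial in $1/\varepsilon$.
2. The other guarantees depend on ratios of visitation probabilities. These ratios can be exponential in $|\mathcal S|$ even when $\tau=1$.

This leaves a basic question. *Can NPG be made to converge linearly for (1) at a rate governed by the mixing time, and what is the best such rate?*

**Table 1: Iterations needed for an $\varepsilon$-optimal policy.** Here $\Lambda=\max\{1,\ln|\mathcal A|\}$. The symbol $C$ denotes an instance-dependent coefficient set by the worst state, whose definition differs between papers.

| Method | Critic | Iterations |
|---|---|---|
| NPG/PMD (Even-Dar et al., 2009; T. Li et al., 2022) | ordinary | $O(\tau^2\Lambda\,\varepsilon^{-2})$ |
| Discounted reduction with PMD (Jin & Sidford, 2021; Johnson et al., 2023) | discounted | $\tilde O(\tau\,\varepsilon^{-1})$ |
| NPG (Murthy & Srikant, 2023) | ordinary | $O(C\varepsilon^{-1})$ |
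| Clipped PMD (Lee & Ryu, 2026) | ordinary | $\tilde O(C\log(1/\varepsilon))$ |
| **NPG-BR** (Theorem 1) | ordinary, inexact | $O(\tau^{3/2}\sqrt\Lambda\,\log(1/\varepsilon))$ |
| **NPG-Soft** (Theorem 2) | regularized | $O(\tau\Lambda\log(\tau\Lambda/\varepsilon))$ |
| **Lower bound** (Theorem 3) | ordinary or regularized | $\Omega(\tau\log(1/\varepsilon))$ |

Our starting point is the dual analysis of Bai et al. (2026), who run KL mirror ascent over federated workers with unbounded losses. They isolate the noise through the conjugacy of entropy and log-sum-exp. They telescope the remaining stability term, paying only for the movement of the model. They also restart the weights in blocks, so that each block begins with divergence logarithmic in the number of workers.

In our setting, the policy at each state plays the role of their weights, and the stationary distribution plays the role of their moving model. Two difficulties are new. First, the learner itself causes the movement, so no separate step size can slow it down. We charge it to the increase of $J$, which is small near the optimum. Second, a full restart would discard the policy being learned. We use a partial restart, together with an invariant showing that the progress survives it.

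Our contributions are as follows.

1. We prove that NPG-BR converges linearly in the last iterate, at a rate depending only on $\tau$ and $\ln|\mathcal A|$. To our knowledge, no such rate was known for average-reward policy gradient methods. Critic errors are not amplified by $\tau$.
2. With an entropy-regularized critic, we improve the dependence on the mixing time from $\tau^{3/2}$ to $\tau$.
3. We give a lower bound that matches the second result up to a factor $\ln|\mathcal A|$ for small $\varepsilon$.

## 2 Related Work

### 2.1 Average-Reward Policy Optimization

Even-Dar et al. (2009) run an experts algorithm at each state and obtain an $O(T^{-1/2})$ rate. T. Li et al. (2022) obtain this rate for stochastic PMD in mixing unichain MDPs, the class studied here. Grosof et al. (2024) extend it to queueing models.

Murthy & Srikant (2023) prove an $O(1/T)$ rate under irreducibility. Lee & Ryu (2026) treat multichain MDPs and prove contraction by $1-1/C_\alpha$, where $C_\alpha$ is the largest ratio between visitation measures of $\alpha$-clipped policies. Arda & Eryilmaz (2026) prove linear rates for PMD and show that their rate for exact PMD is tight. They assume ergodicity, which excludes transient states. Our algorithms modify PMD and need no positivity of $d_\pi$.

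Value iteration also converges linearly under span-contraction conditions (Puterman, 1994). It applies the Bellman operator to arbitrary vectors, which is a different form of access to the MDP.

### 2.2 Linear Rates, Restarts and Regularization

For discounted MDPs, Agarwal et al. (2021) telescope the stability term of NPG against the value function. Linear rates appear in Cen et al. (2022), Xiao (2022), Lan (2023) and Johnson et al. (2023). These bounds degenerate as $\gamma\to1$.

Besides the argument of Bai et al. (2026), we use several known ideas.

- NPG iterates are softmax policies of averaged action values (Vieillard et al., 2020; Nanda & Chen, 2026).
- Policy iteration is a Newton method (Puterman & Brumelle, 1979), and its soft version converges quadratically near the solution (Cen et al., 2022).
- A decreasing temperature appears in Y. Li et al. (2022). Our schedule follows the pattern of short-step interior-point methods (Renegar, 1988).
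- Variances are summed along a trajectory as in Azar et al. (2013).

## 3 Linear Convergence for Average-Reward MDPs

### 3.1 Problem Setup and Existing Guarantees

Let $\mathcal S$ and $\mathcal A$ be finite, and let $r(s,a)\in[0,1]$. For $f:\mathcal S\to\mathbb R$, write $(Pf)(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Policies are stationary and may be randomized. We write $P_\pi$ and $r_\pi$ for the averages over $a\sim\pi(\cdot|s)$, and $df=\sum_sd(s)f(s)$. The span of a function is $\operatorname{sp}(f)=\max f-\min f$. Inner products $\langle\cdot,\cdot\rangle$ and the normalization $\propto$ are over actions at a fixed state.

**Assumption 1.** There is an integer $\tau\ge1$ such that $\|P_\pi^\tau(s,\cdot)-P_\pi^\tau(s',\cdot)\|_{\rm TV}\le1/2$ for all policies $\pi$ and all states $s,s'$.

Any upper bound on the usual uniform mixing time is a valid $\tau$. Under Assumption 1, each policy has a unique stationary distribution $d_\pi$. It also has a bias $h_\pi$, unique up to a constant, and an advantage $A_\pi$:

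$$
h_\pi+J(\pi)=r_\pi+P_\pi h_\pi,\qquad A_\pi=r+Ph_\pi-h_\pi-J(\pi).
$$

Since the MDP is finite and unichain, the optimal gain $J^*$ satisfies $h^*+J^*=\max_a(r+Ph^*)$ for some $h^*$ (Puterman, 1994, Section 8.4). A policy is $\varepsilon$-optimal if $J^*-J(\pi)\le\varepsilon$.

**Existing guarantees and motivation.** The NPG step $\pi_{t+1}\propto\pi_t\exp(\eta A_{\pi_t})$ incurs the stability term

$$
z_t(s)=\eta^{-1}\ln\langle\pi_t,e^{\eta A_{\pi_t}}\rangle\ge0 .
$$

The standard analysis must bound the sum of these terms under the optimal stationary distribution. Bounding each term by the range of the advantages gives the rate $T^{-1/2}$. Bounding it by $J(\pi_{t+1})-J(\pi_t)$ requires a change of measure, which costs $\|d_{\pi^*}/d_{\pi_{t+1}}\|_\infty$.

Mixing does not control this ratio. Take a path of length $n$ with the reward at its end, on which one action advances and all others lead to a sink. Reset to the start with probability $1/2$ at every step. Then $\tau=1$, but the ratio for the uniform policy is at least $|\mathcal A|^n$.

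### 3.2 NPG-BR: A Blockwise-Restarted Algorithm

We measure progress through the following property.

**Definition 1.** A policy $\pi$ is *$(W,\beta)$-centered* if there are $V:\mathcal S\to\mathbb R$ and $b:\mathcal S\times\mathcal A\to\mathbb R$ with $\operatorname{sp}(b)\le\beta$ and

$$
\ln\pi(a|s)=W\,r(s,a)+(PV)(s,a)-V(s)-b(s,a).\tag{2}
$$

Such a policy is $(\beta+\Lambda)/W$-optimal (Lemma 3). The goal is therefore to increase $W$ geometrically while keeping $\beta=O(\Lambda)$.

An exact NPG step adds $\eta$ to $W$ and, up to a constant, adds $\eta z_t$ to $b$. Let $y_t$ be $h_{\pi_t}-h^*$, shifted to have mean zero under $d_{\pi_t}$. The proof of Lemma 4 shows that, at every state,

$$
z_t(s)\le\underbrace{y_{t+1}(s)-y_t(s)}_{\text{telescopes}}+\underbrace{\operatorname{sp}(y_t)\,\|d_{\pi_{t+1}}-d_{\pi_t}\|_{\rm TV}}_{\text{movement}}+\text{lower-order terms}.
$$

No change of measure is involved. The total variation distance is of order at most $\sqrt{\tau\eta\,(J(\pi_{t+1})-J(\pi_t))}$, so the remaining optimality gap controls the movement over a whole block.

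One block multiplies $W$ by $8$, while the bound on $\beta$ grows from $2\Lambda$ to $5\Lambda$. This growth would compound across blocks. We remove it by taking the normalized fourth root of the policy, which is a geometric mixture with the uniform policy. The restart restores $\beta\le2\Lambda$ and leaves $W$ doubled.

> **Algorithm 1: NPG-BR**
>
> 1. Let $\pi_0$ be uniform.
> 2. For $t=0,1,2,\dots$:
>    - Set $k=\lfloor t/B\rfloor+1$ and obtain an estimate $\widehat A_t$ of $A_{\pi_t}$.
>    - Set $\bar\pi_{t+1}\propto\pi_t\exp(\eta_k\widehat A_t)$.
>    - If $B$ divides $t+1$, set $\pi_{t+1}\propto\bar\pi_{t+1}^{1/4}$. Otherwise set $\pi_{t+1}=\bar\pi_{t+1}$.

**Theorem 1.** *Under Assumption 1, run Algorithm 1 with $B=\lceil2000\,\tau^{3/2}\sqrt\Lambda\,\rceil$ and $\eta_k=7\cdot2^k\Lambda/B$. Suppose that $\|\widehat A_t-A_{\pi_t}\|_\infty\le2^{-k}/(28\sqrt\Lambda)$ throughout block $k$, for each $k\le N$. Then for all $t<NB$,*

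$$
J^*-J(\pi_t)\le6\cdot2^{-t/B},\qquad\operatorname{sp}(h_{\pi_t}-h^*)\le24\,\tau\,2^{-t/B}.
$$

**Remark.** An $\varepsilon$-optimal policy is reached in $O(\tau^{3/2}\sqrt\Lambda\log(1/\varepsilon))$ iterations. Critic accuracy of order $\varepsilon/\sqrt\Lambda$ suffices, and the errors may be biased or adversarial. The second bound also controls the bias at states that an optimal policy never visits.

**Remark.** A discounted MDP with initial distribution $\mu$ has the same advantages as the average-reward MDP with kernel $\gamma P+(1-\gamma)\mu$. The gain of the latter is the normalized discounted value. If $P$ satisfies Assumption 1, this kernel satisfies it with $\min\{\tau,\lceil(1-\gamma)^{-1}\rceil\}$. Our theorems therefore also give discounted rates that do not deteriorate as $\gamma\to1$.

## 4 NPG-Soft: Optimal Dependence on the Mixing Time

### 4.1 Sharper Guarantee with a Regularized Critic

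NPG-BR needs long blocks because the stability terms accumulate in $b$. An entropy-regularized critic cancels them. Let $H_\pi(s)$ be the entropy of $\pi(\cdot|s)$. For $W>0$, define

$$
Q_\pi^W=r+Ph,\qquad\text{where } h+\rho=r_\pi+H_\pi/W+P_\pi h\ \text{ for a constant }\rho .
$$

We now restart fully at every iteration: each policy is one mirror step from the uniform policy. This is soft policy iteration with a particular cooling schedule.

> **Algorithm 2: NPG-Soft**
>
> 1. Let $\pi_0$ be uniform.
> 2. For $t=0,1,2,\dots$:
>    - Obtain $Q_{\pi_t}^{W_t}$.
>    - Set $W_{t+1}=(1+\alpha)W_t$ and $\pi_{t+1}\propto\exp\big(W_{t+1}Q_{\pi_t}^{W_t}\big)$.

**Key observation.** When $b$ in (2) depends only on the state, regularized evaluation corrects $V$ by the solution $U$ of a Poisson equation with source $b$. The old residual then disappears. The new residual is bounded by a one-step variance of $U$. These variances telescope along a trajectory, so their sum over $\tau$ steps carries no factor $\tau$ (Lemma 5).

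**Theorem 2.** *Under Assumption 1, run Algorithm 2 with $W_0=1/(300\tau^2)$ and $\alpha=1/(50\tau\Lambda)$. Then for all $t\ge1$,*

$$
J^*-J(\pi_t)\le600\,\tau^2\Lambda\cdot2^{-t/(50\tau\Lambda)}.
$$

### 4.2 A Lower Bound

Consider a method that starts from the uniform policy. In round $t$ it receives $A_{\pi_t}$, and $Q^W_{\pi_t}$ for any values of $W$ it chooses. Call it *tie-respecting* if $\pi_t(\cdot|s)$ is uniform whenever every vector previously received at $s$ is constant across actions.

Both of our algorithms are tie-respecting when the critic is exact. So is NPG with arbitrary adaptive step sizes, momentum, restarts toward uniform, or entropy regularization. The following bound is in the spirit of the discounted chain example of Johnson et al. (2023).

**Theorem 3.** *For all integers $\tau\ge2$ and $T\ge0$, there is an MDP with $2T+4$ states and $\tau$ actions that satisfies Assumption 1, on which every tie-respecting method has*

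$$
J^*-J(\pi_T)\ge2^{-4(T+1)/\tau}.
$$

**Remark.** Any guarantee for this class that is independent of $|\mathcal S|$ therefore requires $\frac\tau4\log_2(1/\varepsilon)-1$ iterations. For $\varepsilon\le1/(\tau\Lambda)$, Theorem 2 matches this up to a factor $O(\Lambda)$.

## 5 Conclusion

Restarts give NPG a linear rate in average-reward MDPs that is free of the number of states and of distribution mismatch. With a regularized critic, the rate is optimal among tie-respecting methods up to a logarithm of the number of actions. With the ordinary critic, a gap of order $\sqrt{\tau\Lambda}$ remains between Theorems 1 and 3. We also do not determine whether NPG without restarts admits a comparable rate.

## Appendix A: Convergence Analysis

### A.1 Common Lemmas

Assumption 1 is in force in all lemmas. Their proofs are in Appendix B.

**Lemma 1 (Poisson equation).** *If $u+c=f+P_\pi u$ for a constant $c$, then $c=d_\pi f$ and*

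$$
\operatorname{sp}(u)\le2\operatorname{sp}\Big(\sum_{j=0}^{\tau-1}P_\pi^jf\Big)\le2\tau\operatorname{sp}(f).
$$

**Lemma 2 (Movement).** *Let $\kappa(s)=D_{\rm KL}(\pi'(\cdot|s)\,\|\,\pi(\cdot|s))$. Then $\|d_{\pi'}-d_\pi\|_{\rm TV}\le\sqrt{2\tau\,d_{\pi'}\kappa}$.*

**Lemma 3 (Centered policies).** *If $\pi$ is $(W,\beta)$-centered with $W>0$, then*

$$
J^*-J(\pi)\le\frac{\beta+\Lambda}{W},\qquad\operatorname{sp}(h_\pi-h^*)\le\frac{4\tau(\beta+\Lambda)}{W}.
$$

For each policy, put $y_\pi=h_\pi-h^*-d_\pi(h_\pi-h^*)$. Since $d_\pi y_\pi=0$, we have $\|y_\pi\|_\infty\le\operatorname{sp}(y_\pi)$.

**Lemma 4 (Stability term).** *Let $\pi'\propto\pi\exp(\eta(A_\pi+\xi))$ with $\|\xi\|_\infty\le\sigma$, and let $M\ge\max\{\operatorname{sp}(y_\pi),\operatorname{sp}(y_{\pi'})\}$. Define*

$$
z=\eta^{-1}\ln\langle\pi,e^{\eta(A_\pi+\xi)}\rangle-\langle\pi,\xi\rangle,\qquad D=J(\pi')-J(\pi)+\eta\sigma^2 .
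$$

*Then $D\ge0$. For every integer $K\ge1$, at every state,*

$$
0\le z\le y_{\pi'}-y_\pi+2M\sqrt{\tau\eta D}+K\tau D+2^{1-K}M.
$$

Theorem 2 needs a stronger invariant. For $f\ge0$, let

$$
\mathcal N_\pi(f)=\max_s\sum_{j=0}^{\tau-1}(P_\pi^jf)(s).
$$

**Definition 2.** A policy $\pi$ is *$(W,\nu)$-tight* if (2) holds with $b(s,a)=\rho+z(s)$, where $\rho$ is a constant, $z\ge0$ and $\mathcal N_\pi(z)\le\nu$.

Since $0\le z\le\mathcal N_\pi(z)$, a $(W,\nu)$-tight policy is $(W,\nu)$-centered.

**Lemma 5 (Regularized step).** *If $\pi$ is $(W,1/32)$-tight, then $\pi^+\propto\exp(WQ_\pi^W)$ is $(W,1/100)$-tight.*

**Lemma 6 (Cooling).** *If $\pi^+$ is $(W,1/100)$-tight and $\alpha=1/(50\tau\Lambda)$, then $\pi'\propto(\pi^+)^{1+\alpha}$ is $((1+\alpha)W,1/32)$-tight.*

### A.2 Proof of Theorem 1

We show by induction that block $k$ starts from a $(2^k\Lambda,2\Lambda)$-centered policy. For $k=1$, the uniform policy satisfies (2) with $V=0$ and $b=2\Lambda r+\ln|\mathcal A|$.

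Fix a block $k$, and put

$$
W=2^k\Lambda,\qquad\eta=\frac{7W}B,\qquad\sigma=\frac{\sqrt\Lambda}{28W}.
$$

Relabel the policies of the block as $\pi_0,\dots,\pi_B$, where $\pi_B$ is the last policy before the restart. Let $\xi_t=\widehat A_t-A_{\pi_t}$, so that $\|\xi_t\|_\infty\le\sigma$. Let $z_t$ and $D_t$ be the quantities of Lemma 4 for step $t$, and set

$$
Z=\eta\max_s\sum_{t<B}z_t(s).
$$

**Centering within the block.** The update reads

$$
\ln\pi_{t+1}=\ln\pi_t+\eta\big(r+Ph_{\pi_t}-h_{\pi_t}\big)-\eta\big(J(\pi_t)+z_t-\xi_t+\langle\pi_t,\xi_t\rangle\big).
$$

In (2), it adds $\eta$ to the coefficient of $r$, adds $\eta h_{\pi_t}$ to $V$, and adds $\eta$ times the last bracket to $b$. Because $z_t\ge0$, the stability terms increase $\operatorname{sp}(b)$ by at most $Z$ in total. The errors increase it by at most $4\sigma\eta B=\sqrt\Lambda\le\Lambda$. Hence

$$
\pi_t\ \text{is }(W+t\eta,\ 3\Lambda+Z)\text{-centered for }0\le t\le B.\tag{3}
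$$

By Lemma 3, Lemma 4 applies to every step with $M=4\tau(4\Lambda+Z)/W$.

**Total movement.** Lemma 3 and the induction hypothesis give $J^*-J(\pi_0)\le3\Lambda/W$. Therefore

$$
\sum_{t<B}D_t=J(\pi_B)-J(\pi_0)+B\eta\sigma^2\le\frac{3\Lambda}W+\frac{\Lambda}{112W}\le\frac{4\Lambda}{W}.
$$

Thus $\eta\sum_tD_t\le28\Lambda/B$. By Cauchy–Schwarz, $\sum_t\sqrt{\tau\eta D_t}\le\sqrt{28\tau\Lambda}$.

**Bounding $Z$.** Sum Lemma 4 over the block with $K=\lceil\log_2B\rceil$. The telescoping terms contribute at most $2M$, and so do the terms $2^{1-K}M$. We obtain

$$
Z\le\eta M\big(4+2\sqrt{28\tau\Lambda}\big)+\frac{28K\tau\Lambda}{B}
\le\frac{420\,\tau^{3/2}\sqrt\Lambda}{B}\,(4\Lambda+Z)+\frac{28K\tau}{B}\,\Lambda .
$$

The second inequality uses $\eta M=28\tau(4\Lambda+Z)/B$ and $4+2\sqrt{28}\le15$.

Since $B\ge2000$, we have $K\le1+\log_2B\le B^{1/3}$. Hence $28K\tau/B\le28\cdot2000^{-2/3}\le0.18$. It follows that $Z\le0.21(4\Lambda+Z)+0.18\Lambda$. As $Z$ is finite, this gives $Z\le2\Lambda$.

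**The restart.** By (3), $\pi_B$ is $(8W,5\Lambda)$-centered. The restarted policy has logarithm $\frac14\ln\pi_B-\ell$, where

$$
\ell(s)=\ln\sum_a\pi_B(a|s)^{1/4}\in\big[0,\tfrac34\Lambda\big].
$$

It is therefore $(2W,\frac54\Lambda+\frac34\Lambda)$-centered, which completes the induction.

Finally, (3) and Lemma 3 show that every policy in block $k$ has optimality gap at most $6\Lambda/W=6\cdot2^{-k}$. They also give $\operatorname{sp}(h_\pi-h^*)\le24\tau\,2^{-k}$. Iteration $t$ lies in a block with $k>t/B$, and the theorem follows. ∎

### A.3 Proof of Theorem 2

Let $\pi_t^+\propto\exp(W_tQ_{\pi_t}^{W_t})$, so that $\pi_{t+1}\propto(\pi_t^+)^{1+\alpha}$.

The uniform policy has constant entropy, so

$$
\ln\pi_0^+=-\ln|\mathcal A|+W_0A_{\pi_0}-z,\qquad z=\ln\langle\pi_0,e^{W_0A_{\pi_0}}\rangle .
$$

Jensen's inequality gives $z\ge0$. Lemma 1 gives $A_{\pi_0}\le1+2\tau\le3\tau$, and hence $\mathcal N_{\pi_0^+}(z)\le3\tau^2W_0=1/100$. Thus $\pi_0^+$ is $(W_0,1/100)$-tight, with $V=W_0h_{\pi_0}$.

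Applying Lemmas 6 and 5 alternately shows that $\pi_t$ is $(W_t,1/32)$-tight for every $t\ge1$. Lemma 3 then yields

$$
J^*-J(\pi_t)\le\frac{2\Lambda}{W_t}=600\,\tau^2\Lambda\,(1+\alpha)^{-t}.
$$

The claim follows from $1+\alpha\ge2^\alpha$. ∎

### A.4 Proof of Theorem 3

Let $n=T+1$ and $\gamma=1-1/\tau$. The states are $s_i$ and $\bar s_i$ for $0\le i\le n$, and the actions are $1,\dots,\tau$. The reward is $1$ at $s_0$ and $0$ elsewhere. Every transition resets to $s_n$ with probability $1/\tau$. Otherwise the chain moves as follows.

- From $s_i$ with $i\ge1$, action $1$ leads to $s_{i-1}$, and every other action leads to $\bar s_{i-1}$.
- From $\bar s_i$ with $i\ge1$, every action leads to $s_{i-1}$ with probability $1/\tau$ and to $\bar s_{i-1}$ with probability $\gamma$.
- At $s_0$ and $\bar s_0$, the chain stays in place.

Two copies of the chain with shared resets meet within $\tau$ steps with probability at least $1-\gamma^\tau\ge1/2$. So Assumption 1 holds.

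At $s_0$ and at the barred states all actions are identical, so the method always plays uniformly there. We claim that $\pi_t$ is also uniform at $s_i$ whenever $i>t$. This holds for $t=0$.

For the induction step, let $i>t\ge1$ and $j<t$. Then $i-1>j$, so $\pi_j$ is uniform at $s_{i-1}$. Under $\pi_j$, the states $s_{i-1}$ and $\bar s_{i-1}$ have the same reward, entropy and transition law. Their ordinary biases agree, and so do their regularized biases. Every vector received at $s_i$ in round $j$ is therefore constant across actions, which proves the claim.

In stationarity, the last $n$ transitions contain no reset with probability $\gamma^n$. Hence $J(\pi)=\gamma^np_\pi$, where $p_\pi$ is the probability that the walk from $s_n$ without resets ends at $s_0$. Always playing action $1$ gives $p_\pi=1$.

Since $\pi_T$ is uniform at $s_n$, its walk passes through $\bar s_{n-1},\dots,\bar s_0$ with probability $\gamma^n$. Thus $J^*-J(\pi_T)\ge\gamma^{2n}$. The theorem follows from $1-x\ge4^{-x}$ on $[0,1/2]$. ∎

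## Appendix B: Proof of Lemmas

Assumption 1 says that the Dobrushin coefficient of $P_\pi^\tau$ is at most $1/2$. Thus $P_\pi^\tau$ contracts spans of functions, and total variation distances between distributions, by a factor $1/2$.

### B.1 Proof of Lemma 1

Applying $d_\pi$ to the equation gives $c=d_\pi f$. Iterating the equation gives

$$
u+\tau c=\sum_{j<\tau}P_\pi^jf+P_\pi^\tau u.
$$

Take spans, and use $\operatorname{sp}(P_\pi^\tau u)\le\operatorname{sp}(u)/2$ and $\operatorname{sp}(P_\pi^jf)\le\operatorname{sp}(f)$. ∎

### B.2 Proof of Lemma 2

Start from $d_{\pi'}$ and run $\tau$ steps under each of the two policies. By the chain rule and stationarity, the KL divergence of the trajectory law under $\pi'$ from the law under $\pi$ is $\tau\,d_{\pi'}\kappa$. Pinsker's inequality gives $\|d_{\pi'}-d_{\pi'}P_\pi^\tau\|_{\rm TV}\le\sqrt{\tau\,d_{\pi'}\kappa/2}$.

Moreover, $\|d_{\pi'}P_\pi^\tau-d_\pi\|_{\rm TV}\le\frac12\|d_{\pi'}-d_\pi\|_{\rm TV}$. The triangle inequality completes the proof. ∎

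### B.3 Proof of Lemma 3

Put $v=V/W$ and $b_0=\min b$. By (2), $r+Pv-v=(\ln\pi+b)/W$. Define

$$
f_1=r_\pi+P_\pi v-v,\qquad f_2=\max_a(r+Pv)-v.
$$

Since $H_\pi\le\Lambda$ and $\ln\pi\le0$,

$$
\frac{b_0-\Lambda}{W}\le f_1\le f_2\le\frac{b_0+\beta}{W}.\tag{4}
$$

The definition of $h_\pi$ gives

$$
(h_\pi-v)+J(\pi)=f_1+P_\pi(h_\pi-v).
$$

At each state, $\max_a(r+Ph^*)-\max_a(r+Pv)$ lies between the minimum and the maximum over $a$ of $P(h^*-v)$. It therefore equals $P_{\tilde\pi}(h^*-v)$ for some randomized policy $\tilde\pi$. The optimality equation becomes

$$
(h^*-v)+J^*=f_2+P_{\tilde\pi}(h^*-v).
$$

By Lemma 1, both $J(\pi)$ and $J^*$ lie in the interval in (4). The same lemma shows that $h_\pi-v$ and $h^*-v$ each have span at most $2\tau(\beta+\Lambda)/W$. ∎

### B.4 Proof of Lemma 4

Since $\langle\pi,A_\pi\rangle=0$, Jensen's inequality gives $z\ge0$. Let $\kappa$ be as in Lemma 2. Averaging $\ln(\pi'/\pi)$ under $\pi'$ gives

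$$
z=\langle\pi',A_\pi\rangle+\langle\pi'-\pi,\xi\rangle-\kappa/\eta .
$$

Following Bai et al. (2026), we bound the error jointly with the KL term. Conjugacy and Hoeffding's lemma give

$$
\langle\pi'-\pi,\xi\rangle-\frac{\kappa}{2\eta}\le\frac1{2\eta}\ln\big\langle\pi,e^{2\eta(\xi-\langle\pi,\xi\rangle)}\big\rangle\le\eta\sigma^2 .
$$

Setting $g=\langle\pi',A_\pi\rangle+\eta\sigma^2$, we obtain

$$
g\ge z+\frac{\kappa}{2\eta}\ge0.\tag{5}
$$

Let $u=h_{\pi'}-h_\pi$. The definitions of $A_\pi$ and $h_{\pi'}$ give

$$
u+D=g+P_{\pi'}u.\tag{6}
$$

By Lemma 1 and (5), $D=d_{\pi'}g\ge d_{\pi'}\kappa/(2\eta)\ge0$. Lemma 2 then yields

$$
\|d_{\pi'}-d_\pi\|_{\rm TV}\le2\sqrt{\tau\eta D}.\tag{7}
$$

Iterate (6) $K\tau$ times and drop the nonnegative terms $P_{\pi'}^jg$ with $j\ge1$. This gives

$$
u+K\tau D\ge g+P_{\pi'}^{K\tau}u\ge z+d_{\pi'}u-2^{-K}\operatorname{sp}(u).
$$

Here $\operatorname{sp}(u)\le2M$. Since $u$ differs from $y_{\pi'}-y_\pi$ by a constant, and $d_{\pi'}y_{\pi'}=d_\pi y_\pi=0$,

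$$
u-d_{\pi'}u=y_{\pi'}-y_\pi+(d_{\pi'}-d_\pi)y_\pi .
$$

By (7), the last term is at most $2M\sqrt{\tau\eta D}$. Combining the last two displays proves the lemma. ∎

### B.5 Proof of Lemma 5

Write $\ln\pi=Wr+PV-V-\rho-z$, with $\mathcal N_\pi(z)\le\nu=1/32$. Averaging under $\pi$ gives

$$
Wr_\pi+H_\pi=V-P_\pi V+\rho+z.
$$

Let $V^+$ be $W$ times the regularized bias of $\pi$, so that $V^++\rho^+=Wr_\pi+H_\pi+P_\pi V^+$ for a constant $\rho^+$. With $U=V^+-V$ and $c=\rho^+-\rho$, we get

$$
U+c=z+P_\pi U.\tag{8}
$$

Lemma 1 gives $m:=\operatorname{sp}(U)\le2\nu$ and $c=d_\pi z$. By stationarity, $0\le\tau c\le\nu$.

**The new residual.** We have $\pi^+\propto\exp(Wr+PV^+)\propto\pi e^{PU}$. Using (8),

$$
\ln\pi^+=Wr+PV^+-V^+-\rho^+-z^+,\qquad z^+=\ln\langle\pi,e^{PU}\rangle-P_\pi U\ge0 .
$$

Write $P_+=P_{\pi^+}$ and $g=P_+U-P_\pi U$. Since $\ln\langle\pi,e^{PU}\rangle=P_+U-D_{\rm KL}(\pi^+\|\pi)$, we have $0\le z^+\le g$. It suffices to bound $G=\mathcal N_{\pi^+}(g)$.

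**Comparison with a variance.** For $\lambda\in[0,1]$, let $\pi_\lambda\propto\pi e^{\lambda PU}$. Then $\pi_\lambda\le e^m\pi^+$, and so

$$
g=\int_0^1\operatorname{Var}_{\pi_\lambda}(PU)\,d\lambda\le e^m\operatorname{Var}_{\pi^+}(PU)\le e^m\big(P_+(U^2)-(P_+U)^2\big).
$$

The last step is the law of total variance.

**Telescoping.** The function $Y=\max U-U$ takes values in $[0,m]$ and has the same one-step variances as $U$. By (8),

$$
Y-P_+Y=g+c-z\le g+c.
$$

Since $g+c\ge0$ and $0\le Y+P_+Y\le2m$, it follows that $Y^2-(P_+Y)^2\le2m(g+c)$. Therefore

$$
g\le e^m\big(P_+(Y^2)-Y^2+2m(g+c)\big).
$$

Apply $\sum_{j<\tau}P_+^j$ to both sides. The first two terms telescope to at most $m^2$, so

$$
G\le e^m\big(m^2+2m\nu+2mG\big)\le1.065\Big(\frac1{128}+\frac G8\Big).
$$

Rearranging gives $G\le1/100$. ∎

### B.6 Proof of Lemma 6

Let $z^+$ be the residual of $\pi^+$ in Definition 2, and let $\ell(s)=\ln\sum_a\pi^+(a|s)^{1+\alpha}$. Clearly $\ell\le0$, and Jensen's inequality gives $\ell\ge-\alpha H_{\pi^+}\ge-\alpha\Lambda$.

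Since $\ln\pi'=(1+\alpha)\ln\pi^+-\ell$, the policy $\pi'$ has the form required in Definition 2 at parameter $(1+\alpha)W$. Its residual is

$$
z'=(1+\alpha)z^++\ell+\alpha\Lambda,\qquad0\le z'\le(1+\alpha)z^++\alpha\Lambda .
$$

Also $\pi'\le e^{\alpha\Lambda}\pi^+$, so $P_{\pi'}^j\le e^{\tau\alpha\Lambda}P_{\pi^+}^j$ entrywise for $j<\tau$. Hence

$$
\mathcal N_{\pi'}(z')\le(1+\alpha)e^{\tau\alpha\Lambda}\,\mathcal N_{\pi^+}(z^+)+\tau\alpha\Lambda\le\frac{1.02\,e^{0.02}}{100}+\frac1{50}<\frac1{32}.\qquad∎
$$
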